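\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\B{\mathbb{B}}\def\F{\mathcal{F}}
\def\ph{\varphi}\def\ve{\varepsilon}\def\dd{\delta}
\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\gap}{gap}

\title{\bf Sharp Stability of Variational Convexity in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} This paper studies how the characterization of variational convexity by subgradient monotonicity behaves under errors. Suppose that a normalized localization of the subgradient graph of a function lies within distance $\dd$ of a maximal monotone operator. On a $2$-uniformly convex space, we prove that the function is then variationally convex up to an error $O(\dd^{2/3})$ on a smaller fixed neighborhood. Among Banach spaces of dimension at least two, no space admits a better order, and this order holds exactly when the space has an equivalent $2$-uniformly convex norm. For every infinite-dimensional Asplund space, we find the optimal error up to absolute constants. We also show that, in infinite dimensions, a logarithm is lost in passing from an additive error in monotonicity to convexity of the Moreau envelope.}

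\section{Introduction}\label{intro}

Rockafellar \cite{R19} introduced {\em variational convexity} to describe functions whose subgradient graph agrees, near a given pair, with that of a convex function. In finite dimensions, he characterized this property at regular subgradients by local monotonicity of the subdifferential. A characterization by Moreau envelopes followed in \cite{KMP}. Khanh, Khoa, Mordukhovich, and Phat \cite[Theorem~4.6]{KKMP} extended both results to prox-bounded, prox-regular, weakly sequentially lower semicontinuous functions on smooth {\em $2$-uniformly convex} spaces; see also \cite{KKMP2}.

These results say that a subgradient graph which locally {\em coincides} with a maximal monotone graph locally coincides with the graph of a convex subdifferential. We ask what remains when coincidence is replaced by {\em closeness}. Let $\omega_X(\dd)$ be the worst error in the conclusion when the error in the hypothesis is $\dd$; Definition~\ref{def} fixes the neighborhoods and the normalization. One might hope for $\omega_X(\dd)=O(\dd)$. This fails already for smooth functions of two variables. For Banach spaces with $\dim X\ge2$, we prove the following as $\dd\downarrow0$:
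\begin{itemize}
\item $\omega_X(\dd)$ is always at least of order $\dd^{2/3}$.
\item $\omega_X(\dd)=O(\dd^{2/3})$ if and only if $X$ has an equivalent $2$-uniformly convex norm.
\item $\omega_X(\dd)=o(\dd^{1/2})$ if and only if $X$ has an equivalent uniformly convex norm.
\end{itemize}
Thus the convexity assumption imposed on the space in \cite{KKMP} is, up to renorming, exactly the condition for the best possible stability. The two equivalences come from a formula for $\omega_X$ in terms of martingales, valid up to absolute constants in every infinite-dimensional Asplund space.

The earlier quantitative results known to us put the error into the defining inequalities. Quadratic errors lead to the moduli of variational convexity studied in \cite{Gfr,PR}. Errors proportional to the distance between points are treated by Jofr\'e, Luc, and Th\'era \cite{JLT}. On the real line, P\'ales \cite{Pal} showed that such errors come from Lipschitz perturbations of convex functions. Additive errors go back to Hyers and Ulam \cite{HU}, whose linear estimate fails in infinite dimensions \cite{CP,DHR}. Our lower bounds require a different kind of example: the subdifferential must be uniformly close to an {\em exactly} monotone operator and yet far from every convex subdifferential. We obtain such examples from saddle functions.

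Section~\ref{prel} defines the stability modulus and lists the tools that we use. Section~\ref{upper} proves the upper estimate, and Section~\ref{lower} constructs the examples. Section~\ref{geom} combines them into characterizations of the space. Section~\ref{moreau} treats the implication from local monotonicity to convexity of Moreau envelopes. Our notation follows \cite{KKMP,M06}.

\section{Preliminaries and Initial Observations}\label{prel}

All spaces are real, nonzero, and Banach. We write $\B_r$ for the closed ball of radius $r$ centered at the origin, and we equip $X\times X^*$ with the maximum norm. The symbol $\partial\ph$ denotes the {\em limiting subdifferential} \cite{M06} of a lower semicontinuous (l.s.c.) function $\ph\colon X\to(-\infty,\infty]$. For convex functions, it is the subdifferential of convex analysis. A norm is {\em $q$-uniformly convex} if its modulus of convexity is at least a positive multiple of $t^q$.

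Recall that $\ph$ is {\em variationally convex} at $\bar x$ for $\bar x^*\in\partial\ph(\bar x)$ if there are a convex neighborhood $U\times V$ of $(\bar x,\bar x^*)$, a number $\ve>0$, and an l.s.c.\ convex function $\widehat\ph\le\ph$ on $U$ such that
\[
\big\{(x,x^*)\in(U\times V)\cap\gph\partial\ph\;\big|\;\ph(x)<\ph(\bar x)+\ve\big\}=(U\times V)\cap\gph\partial\widehat\ph,
\]
with $\ph(x)=\widehat\ph(x)$ on this set.

A quantitative statement needs a fixed scale. Let $\F(X)$ be the class of l.s.c.\ functions with
\[
\ph(0)=0,\qquad 0\in\partial\ph(0),\qquad \ph\ge-1/10\ \text{ on }\B_1.
\]
If $\bar x^*$ is a regular (Fr\'echet) subgradient of an l.s.c.\ function $\ph$ at $\bar x$ and $\gamma>0$, then
\[
x\mapsto\big[\ph(\bar x+\tau x)-\ph(\bar x)-\tau\la\bar x^*,x\ra\big]/(\gamma\tau)
\]
belongs to $\F(X)$ for all small $\tau>0$. So the normalization covers prox-regular functions, and variationally convex functions in particular. For $\ph\in\F(X)$, consider the {\em $\ph$-attentive localizations}
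\[
\Gamma_r(\ph):=\big\{(x,x^*)\in\gph\partial\ph\;\big|\;\|x\|<r,\ \|x^*\|<r,\ \ph(x)<r\big\}.
\]
We compare graphs in the manner of the truncated distances of Attouch and Wets \cite{AW}.

\begin{Definition}\label{def}\rm Let $\ph\in\F(X)$ and $\dd,\eta\ge0$.
\begin{itemize}
\item[\bf(i)] $\partial\ph$ is {\em monotone up to $\dd$} if there is a maximal monotone operator $T\colon X\rightrightarrows X^*$ such that each point of $\Gamma_1(\ph)$ is within distance $\dd$ of some point of $\gph T$.
\item[\bf(ii)] $\ph$ is {\em variationally convex up to $\eta$} if there is a proper l.s.c.\ convex function $\widehat\ph$ on $X$ such that:
\begin{itemize}
\item[\rm(a)] $\widehat\ph\le\ph$ on $\B_{1/16}$;
\item[\rm(b)] each point of $\Gamma_{1/16}(\ph)$ is within distance $\eta$ of some point of $\gph\partial\widehat\ph$;
\item[\rm(c)] each $(y,y^*)\in\gph\partial\widehat\ph$ of norm less than $1/16$ is within distance $\eta$ of some $(x,x^*)\in\Gamma_1(\ph)$ with $|\ph(x)-\widehat\ph(y)|\le\eta$.
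\end{itemize}
\item[\bf(iii)] The {\em stability modulus} $\omega_X(\dd)$ is the infimum of those $\eta$ for which {\bf(i)} implies {\bf(ii)} for all $\ph\in\F(X)$.
\end{itemize}
\end{Definition}

For $\dd=0$, property {\bf(i)} says that $\Gamma_1(\ph)$ is monotone. For $\eta=0$, property {\bf(ii)} gives variational convexity at $0$ for $0$, because the points in (c) then satisfy $\ph(y)=\widehat\ph(y)\le\widehat\ph(0)+\la y^*,y\ra<1/16$. The choice $\widehat\ph\equiv-1/10$ shows that every $\ph\in\F(X)$ is variationally convex up to $1/10$. Hence the nondecreasing function $\omega_X$ is bounded by $1/10$. Our lower bounds use only requirement (b).

A {\em martingale tree} is a finite rooted tree with a point $x_c\in\B_1$ at each node $c$, subject to the following rule. If $c$ is not a leaf, then its children $b$ carry weights $t_b>0$ with $\sum t_b=1$ and $\sum t_bx_b=x_c$. Denote the root by $o$ and the parent of $b$ by $b^-$. Let $\mu_b$ be the product of the weights along the path from $o$ to $b$, and let $d_b:=\|x_b-x_{b^-}\|$. For $\rho,\dd>0$, define
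\begin{equation}\label{VS}
V_X(\rho):=\sup\sum_{b\ne o}\mu_b(d_b-\rho),\qquad
\Sigma_X(\dd):=\inf_{\rho>0}\big\{\dd V_X(\rho)+\sqrt{\dd\rho}\,\big\},
\end{equation}
where the supremum is over all martingale trees. So $V_X(\rho)\in[0,\infty]$ is the supremum of the expected lengths of martingales in the unit ball when each step costs $\rho$. Since $V_X(2)=0$ and $V_X(\rho)\ge1-\rho$, we have
\begin{equation}\label{trivial}
\dd\le\Sigma_X(\dd)\le\sqrt{2\dd}\quad\text{for }0<\dd\le1.
\end{equation}

We use the following known results.
\begin{itemize}
\item[\bf(T1)] {\em Ekeland's principle} \cite[Theorem~2.26]{M06}. If $g$ is proper, l.s.c., and bounded below, and if $\alpha,\alpha'>0$, then some $x$ with $g(x)\le\inf g+\alpha'$ minimizes $g+\alpha\|\cdot-x\|$.
\item[\bf(T2)] {\em Sum rules} \cite[Propositions~1.107, 1.114 and Theorem~2.33]{M06}. Let $X$ be Asplund, $\ph$ be l.s.c., and $k$ be convex and Lipschitz around a local minimizer $x$ of $\ph+k$, where $\ph(x)<\infty$. Then $0\in\partial\ph(x)+\partial k(x)$. In any Banach space, the sum of a $\mathcal C^1$ function $g$ and the indicator of a closed convex set $C$ has subdifferential $\nabla g+N_C$, where $N_C$ is the normal cone mapping.
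\item[\bf(T3)] {\em Dvoretzky's theorem} \cite{Dv}. Every infinite-dimensional space has subspaces of each finite dimension that carry a Euclidean norm $|\cdot|$ with $|w|\le\|w\|\le2|w|$.
\item[\bf(T4)] {\em The theorems of James, Enflo, and Pisier} \cite{Ja,En,Pi}. If $X$ has no equivalent uniformly convex norm, then for some $\theta>0$ there are complete dyadic martingale trees of every height with all $d_b\ge\theta$. If $X$ has such a norm, then it is reflexive and has an equivalent $q$-uniformly convex norm for some $q\in[2,\infty)$. For each such $q$, the sums $\sum_{b\ne o}\mu_bd_b^q$ are bounded uniformly over all martingale trees.
\end{itemize}

\section{Upper Estimate of the Stability Modulus}\label{upper}

The plan is to add a small convex function that absorbs the lack of monotonicity at distances larger than $\rho$, and then to take the convex hull. The added function is built from trees, as in the renorming theorems of \cite{En,Pi}. Related uses of uniformly convex functions appear in \cite{Ce,Ra}.

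\begin{Lemma}\label{bellman}
If $V_X(\rho)<\infty$, then there is a convex function $u_\rho\colon\B_1\to[-V_X(\rho),0]$ with
\begin{equation}\label{gain}
u_\rho(x+d)+u_\rho(x-d)-2u_\rho(x)\ge2\|d\|-4\rho\quad\text{whenever }x\pm d\in\B_1.
\end{equation}
\end{Lemma}
\begin{proof}
Let $U(x)\in[0,V_X(\rho)]$ be the supremum in \eqref{VS} over trees with $x_o=x$. Joining trees at a new root shows that
\[
U(x)\ge\sum_it_i\big(U(x_i)+\|x_i-x\|\big)-\rho
\]
for each convex combination $x=\sum t_ix_i$ in $\B_1$. Hence the least concave majorant $\widehat U$ of $U$ satisfies $U\le\widehat U\le\min\{U+\rho,V_X(\rho)\}$. Therefore
\[
\widehat U(x)\ge U(x)\ge\tfrac12\widehat U(x+d)+\tfrac12\widehat U(x-d)+\|d\|-2\rho,
\]
and we take $u_\rho:=-\widehat U$.
\end{proof}

In the next proof, Claims~4 and 5 follow the usual Br{\o}ndsted--Rockafellar argument for enlargements of monotone operators; cf.\ \cite{BS}.

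\begin{Theorem}\label{thm:upper}
Let $X$ be Asplund, let $\ph\in\F(X)$, and let $\dd,\ve\ge0$ with $\dd+\ve>0$. Suppose that
\begin{equation}\label{defect}
\la x^*-z^*,x-z\ra\ge-2\dd\|x-z\|-2\dd\|x^*-z^*\|-\ve\quad\text{for all }(x,x^*),(z,z^*)\in\Gamma_1(\ph).
\end{equation}
If $V_X(\rho)<\infty$, then $\ph$ is variationally convex up to $10\sigma$, where
\[
\sigma:=2\dd V_X(\rho)+4\sqrt{\dd\rho}+100\dd+\sqrt\ve.
\]
In particular, $\omega_X(\dd)\le1060\,\Sigma_X(\dd)$ for $0<\dd\le1$.
\end{Theorem}
\begin{proof}
Monotonicity up to $\dd$ implies \eqref{defect} with $\ve=4\dd^2$. So the last assertion follows from the first one and \eqref{trivial}. In proving the first assertion we may assume that $\sigma\le1/100$.

Put $\kappa:=2\dd V_X(\rho)\le\sigma$ and $u(x):=2\dd\big(u_\rho(x/2)-u_\rho(0)\big)$ for $x\in\B_2$. This function is convex and bounded, so it is locally Lipschitz in the interior of $\B_2$. Its oscillation is at most $\kappa$. Hence its subgradients at points of $\B_1$ have norm at most $\kappa$, and $|u|\le\kappa$ on $\B_1$. For $x,z\in\B_1$, $u_x^*\in\partial u(x)$, and $u_z^*\in\partial u(z)$, estimate \eqref{gain} gives
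\begin{equation}\label{umon}
\la u_x^*-u_z^*,x-z\ra\ge2\Big[u(x)+u(z)-2u\Big(\frac{x+z}2\Big)\Big]\ge2\dd\|x-z\|-16\dd\rho.
\end{equation}

Introduce the penalty $P(x):=\frac12\max\{\|x\|-\frac14,0\}$. Let $f:=\ph+u+P$ on $\B_1$ and $f:=\infty$ elsewhere, and let $\psi$ be the closed convex hull of $f$. Then $\psi$ is proper and bounded below, its domain lies in $\B_1$, and $\inf(\psi-q)=\inf(f-q)$ for all $q\in X^*$. Put
\[
G:=\big\{(x,x^*+u_x^*+P_x^*)\;\big|\;(x,x^*)\in\Gamma_1(\ph),\ u_x^*\in\partial u(x),\ P_x^*\in\partial P(x)\big\}.
\]
Let $\chi(x):=0$ if $\|x\|\le1/8$ and $\chi(x):=1$ otherwise. The rest of the proof consists of five claims.

\medskip\noindent
{\bf Claim 1:} {\em If $\ell$ is convex and $\frac18$-Lipschitz on $X$ and $x$ minimizes $f+\ell$, then $(x,p)\in G$ for some $p\in-\partial\ell(x)$.}\\[1ex]
Comparison with the origin gives $\ph(x)+P(x)\le\frac18+\kappa\le\frac14$. On the unit sphere we have $\ph+P\ge\frac38-\frac1{10}>\frac14$. Thus $\|x\|<1$ and $\ph(x)<1$. By (T2), there are subgradients $x^*,u_x^*,P_x^*$ of $\ph,u,P$ at $x$ whose sum lies in $-\partial\ell(x)$. Then $\|x^*\|\le\frac18+\kappa+\frac12<1$, so $(x,x^*)\in\Gamma_1(\ph)$.

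\medskip\noindent
{\bf Claim 2:} {\em For all $(x,p),(z,q)\in G$, we have}
\begin{equation}\label{key}
\la p-q,z-x\ra\le\sigma^2+2\dd\|p-q\|+2\dd\chi(x).
\end{equation}
Write $p=x^*+u_x^*+P_x^*$ and $q=z^*+u_z^*+P_z^*$. Then $\|x^*-z^*\|\le\|p-q\|+2\kappa+\|P_x^*-P_z^*\|$. Adding \eqref{defect} and \eqref{umon} and using $\ve+16\dd\rho+4\dd\kappa\le\sigma^2$, we get
\[
\la p-q,z-x\ra\le\sigma^2+2\dd\|p-q\|+\big[2\dd\|P_x^*-P_z^*\|-\la P_x^*-P_z^*,x-z\ra\big].
\]
The bracket is at most $2\dd$, since $P$ is convex and $\frac12$-Lipschitz. Suppose that $\|x\|\le\frac18$. Then $P_x^*=0$. If $P_z^*\ne0$, then $\|z\|\ge\frac14$ and $\la P_z^*,z\ra=\|P_z^*\|\,\|z\|$, whence $\la P_z^*,z-x\ra\ge\frac18\|P_z^*\|$. As $2\dd\le\frac18$, the bracket is nonpositive in this case.

\medskip\noindent
{\bf Claim 3:} {\em Inequality \eqref{key} also holds for $(x,p)\in G$ and $(z,q)\in\gph\partial\psi$ with $\|q\|<\frac18$.}\\[1ex]
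For small $t>0$, put $q_t:=q+t(p-q)$ and apply (T1) to $f-q_t$ with $\alpha=t$ and $\alpha'=t^2$. By Claim~1, we obtain $(z_t,p_t)\in G$ with $\|p_t-q_t\|\le t$ and
\[
f(z_t)-\la q_t,z_t\ra\le\psi(z)-\la q_t,z\ra+t^2.
\]
On the other hand, $f(z_t)-\la q,z_t\ra\ge\psi(z)-\la q,z\ra$. Subtracting gives $\la p-q,z\ra\le\la p-q,z_t\ra+t$. Now apply Claim~2 to $(x,p)$ and $(z_t,p_t)$, and let $t\downarrow0$. Since $p_t\to q$ and $\|z_t\|\le1$, the claim follows.

\medskip\noindent
{\bf Claim 4:} {\em Each $(x,x^*)\in\Gamma_{1/16}(\ph)$ is within distance $3\sigma$ of a point of $\gph\partial\psi$.}\\[1ex]
Choose $p\in x^*+\partial u(x)$, so that $(x,p)\in G$. Apply (T1) with $\alpha:=\sigma^2/4$ to $\psi-p+\sigma\|\cdot-x\|$. The convex sum rule gives $(y,q)\in\gph\partial\psi$ and $j\in\partial\|\cdot\|(y-x)$ with $\|p-q-\sigma j\|\le\alpha$. Hence $\|q-x^*\|\le3\sigma$ and $\|q\|<\frac18$. Claim~3 yields
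\[
\sigma\|y-x\|-2\alpha\le\la p-q,y-x\ra\le\sigma^2+2\dd(\sigma+\alpha).
\]
Since $\dd\le\sigma/100$, we conclude that $\|y-x\|\le2\sigma$.

\medskip\noindent
{\bf Claim 5:} {\em Each $(y,q)\in\gph\partial\psi$ of norm less than $1/16$ is within distance $3\sigma$ of some $(x,x^*)\in\Gamma_1(\ph)$ with $|\ph(x)-\psi(y)|\le4\sigma$.}\\[1ex]
Apply (T1) with $\alpha=\alpha':=\sigma^2/4$ to $f-q+\sigma\|\cdot-y\|$. Claim~1 gives $(x,p)\in G$ and $j\in\partial\|\cdot\|(x-y)$ with $\|q-p-\sigma j\|\le\alpha$. As above, Claim~3 yields
\[
\|x-y\|\le2\sigma+2\dd\chi(x)/\sigma\le1/25.
\]
Thus $\|x\|<\frac18$. Consequently $\chi(x)=0$, $\|x-y\|\le2\sigma$, and $P$ vanishes near $x$. The component $x^*$ of $p$ therefore satisfies $\|x^*-q\|\le\kappa+\sigma+\alpha\le3\sigma$. Finally, put $m:=\inf(f-q)=\psi(y)-\la q,y\ra$. The choice of $x$ gives
\[
m\le f(x)-\la q,x\ra\le m+2\sigma+\alpha.
\]
Hence $|f(x)-\psi(y)|\le3\sigma$, while $|f(x)-\ph(x)|\le\sigma$.

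\medskip
The function $\widehat\ph:=\psi-\sigma$ satisfies $\widehat\ph\le\ph$ on $\B_{1/16}$. By Claims~4 and 5, it meets the other two requirements of Definition~\ref{def}(ii) with $\eta=5\sigma$.
\end{proof}

\section{Lower Estimates via Saddle Functions}\label{lower}

Both examples rest on the following observation of Rockafellar \cite{R70}.

\begin{Lemma}\label{saddle}
Let $\Phi(y,w)$ be a real function on a product of convex sets, concave in $y$ and convex in $w$. For $i=1,2$, let $y_i^*$ be a subgradient of $-\Phi(\cdot,w_i)$ at $y_i$, and let $w_i^*$ be a subgradient of $\Phi(y_i,\cdot)$ at $w_i$. Then
\[
\la y_1^*-y_2^*,y_1-y_2\ra+\la w_1^*-w_2^*,w_1-w_2\ra\ge0.
\]
\end{Lemma}
\begin{proof}
We have $\la y_1^*,y_2-y_1\ra+\la w_1^*,w_2-w_1\ra\le\Phi(y_1,w_2)-\Phi(y_2,w_1)$. Add the same inequality with the indices exchanged.
\end{proof}

If $\Phi$ has a small Lipschitz constant in $y$, then changing the sign of the $y$-derivative is a small perturbation that makes the subdifferential monotone. We arrange that no comparably small perturbation makes it the subdifferential of a convex function.

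\begin{Theorem}\label{thm:plane}
There is an absolute constant $c_0>0$ such that $\omega_X(\dd)\ge c_0\dd^{2/3}$ whenever $\dim X\ge2$ and $0<\dd\le1$. This bound is witnessed by $\mathcal C^\infty$ functions of two linear coordinates with $5$-Lipschitz gradients.
\end{Theorem}
\begin{proof}
Since $\omega_X$ is nondecreasing, it suffices to take $\dd=2a^3$ with $0<a\le1/400$. Put
\[
h(\tau):=\sqrt{1+\tau^2}-1,\qquad \Phi(s,t):=t^2-a^4h\Big(\frac{t-as}{a^2}\Big).
\]
As $|h'|\le1$ and $0<h''\le1$, we have
\[
|\Phi_s|\le a^3,\qquad-a^2\le\Phi_{ss}\le0,\qquad|\Phi_{st}|\le a,\qquad1\le\Phi_{tt}\le2.
\]
By Auerbach's lemma and the Hahn--Banach theorem, there are unit vectors $e_1,e_2\in X$ with biorthogonal unit functionals $e_1^*,e_2^*$. Define $\ph(x):=\Phi(\la e_1^*,x\ra,\la e_2^*,x\ra)$. Then $\nabla\ph$ is $5$-Lipschitz, $\ph(0)=0$, $\nabla\ph(0)=0$, and $\ph\ge-2a^2$ on $\B_1$. So $\ph\in\F(X)$. The operator $T:=-\Phi_se_1^*+\Phi_te_2^*$ is monotone by Lemma~\ref{saddle}. It is continuous on $X$, hence maximal monotone, and $\|T-\nabla\ph\|\le\dd$ everywhere.

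Suppose that $\widehat\ph$ satisfies requirement (b) of Definition~\ref{def} with $0<\eta\le10^{-3}$. It suffices to show that $\eta$ is at least an absolute multiple of $a^2$.

\medskip\noindent
{\bf Claim 1:} {\em The function $H:=\ph-\widehat\ph$ is finite and $33\eta$-Lipschitz on $\B_{1/200}$.}\\[1ex]
For $x\in\B_{1/100}$, the pair $(x,\nabla\ph(x))$ lies in $\Gamma_{1/16}(\ph)$. It is therefore within $\eta$ of some $(\tilde x,\tilde x^*)\in\gph\partial\widehat\ph$. Fix one such point $\tilde x_0$. The inequalities $\widehat\ph(\tilde x)\le\widehat\ph(\tilde x_0)+\la\tilde x^*,\tilde x-\tilde x_0\ra$ show that all the points $\tilde x$ lie in one sublevel set $C$ of $\widehat\ph$. The set $C$ is closed and convex, and $\B_{1/100}\subset C+\B_\eta$. By separation, $\B_{1/100-\eta}\subset C$. Thus $\widehat\ph$ is locally Lipschitz around $\B_{1/200}$.

Take $z\in\B_{1/200}$, $q\in\partial\widehat\ph(z)$, and a unit vector $e$. Put $x:=z+2\eta e$. Then $\|\tilde x-z\|\le3\eta$ and $\|\tilde x^*-\nabla\ph(z)\|\le11\eta$. The monotonicity of $\partial\widehat\ph$ gives
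\[
2\eta\la q-\nabla\ph(z),e\ra-\eta\|q-\nabla\ph(z)\|\le\la q-\nabla\ph(z),\tilde x-z\ra\le\la\tilde x^*-\nabla\ph(z),\tilde x-z\ra\le33\eta^2.
\]
Taking the supremum over $e$ yields $\|q-\nabla\ph(z)\|\le33\eta$. Integration along segments proves the claim.

\medskip\noindent
{\bf Claim 2:} {\em If $H$ is $L$-Lipschitz on $\B_{1/200}$, then $1601L\ge h(1)a^2$.}\\[1ex]
Let $N:=\lfloor1/(400a)\rfloor\ge1/(800a)$. The points $z_{i,j}:=iae_1+ja^2e_2$ with $|i|,|j|\le N$ lie in $\B_{1/200}$, and $\ph(z_{i,j})=a^4\big(j^2-h(j-i)\big)$. For $|i|<N$, the convexity of $\widehat\ph$ gives
\[
H(z_{i+1,i})+H(z_{i-1,i})-2H(z_{i,i})\le-2h(1)a^4.
\]
The point $z_{i\pm1,i}$ is at distance $a^2$ from $z_{i\pm1,i\pm1}$. Hence $k_i:=H(z_{i,i})$ satisfies
\[
k_{i+1}+k_{i-1}-2k_i\le-2a^2\big(h(1)a^2-L\big).
\]
Sum over $|i|<N$ and use $|k_{i+1}-k_i|\le2La$. This gives $2a^2(2N-1)\big(h(1)a^2-L\big)\le4La$. As $2N-1\ge1/(800a)$, we get $h(1)a^2-L\le1600L$.

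\medskip
The two claims give $\eta\ge h(1)a^2/(33\cdot1601)$, which completes the proof.
\end{proof}

This example follows a random walk in the variable $s$, while the variable $t$ records the position of the walk. We now replace the walk by an arbitrary martingale tree and record the current node in a Euclidean subspace. Since this subspace need not be well complemented, we need a way to extend nearby functionals.

\begin{Lemma}\label{ext}
Let $E$ be a subspace of $X$, and let $R>0$. Suppose that $p\in X^*$ and $\lambda\in E^*$ satisfy $\|p\|\le R$ and $\|\lambda\|\le R/2$. Then $\lambda$ has an extension $p'\in X^*$ with $\|p'\|\le R$ and $\|p'-p\|\le4\|\lambda-p|_E\|$.
\end{Lemma}
\begin{proof}
Put $k:=\|\lambda-p|_E\|$. The Hahn--Banach theorem gives extensions $p_1,p_2$ of $\lambda$ with $\|p_1-p\|=k$ and $\|p_2\|\le R/2$. Take $p':=(1-t)p_1+tp_2$ with $t:=2k/(2k+R)$. Then $\|p'\|\le(1-t)(R+k)+tR/2=R$ and $\|p'-p\|\le k+3tR/2\le4k$.
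\end{proof}

\begin{Theorem}\label{thm:tree}
There is an absolute constant $c_1>0$ such that $\omega_X(\dd)\ge c_1\Sigma_X(\dd)$ for every infinite-dimensional Banach space $X$ and all $0<\dd\le1$.
\end{Theorem}
\begin{proof}
By Theorem~\ref{thm:plane} and \eqref{trivial}, we may assume that $\dd$ is smaller than a suitable absolute constant. Put $\beta:=\dd/4$ and $\eta:=\omega_X(\dd)+\dd$, so that $\beta\le\eta\le1/4$. We shall prove that every martingale tree satisfies
\begin{equation}\label{goal}
\beta\sum_{b\ne o}\mu_b(d_b-\rho)\le896\,\eta\quad\text{for }\rho:=10^6\eta^2/\beta.
\end{equation}
This gives $\Sigma_X(\dd)\le3584\eta+2000\eta$. Since $\dd\le\omega_X(\dd)/c_0$, the theorem follows.

Fix a martingale tree. Put $y_c:=(x_c-x_o)/64$, so that $y_o=0$ and $\|y_c-y_k\|\le1/32$ for all nodes $c,k$. Give the edge from $b^-$ to $b$ the length $\ell_b:=\|y_b-y_{b^-}\|+\beta\le1$, and let $D$ be the resulting path metric on the nodes.

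Let $Y$ be the span of the points $y_c$. Choose finitely many unit functionals whose maximum is at least $\|y\|/2$ at each $y\in Y$. In their common kernel, (T3) provides a subspace $W$ with a Euclidean norm $|\cdot|$, inner product $(\cdot\,|\,\cdot)$, and an orthonormal basis $(e_c)$ indexed by the nodes. On $E:=Y\oplus W$ we have $\|y\|\le2\|y+w\|$ and $|w|\le3\|y+w\|$. For $y^*\in Y^*$ and $q\in W$, write $[y^*,q]$ for the functional $y+w\mapsto\la y^*,y\ra+(q|w)$ on $E$. Then
\begin{equation}\label{dual}
\big\|[y^*,q]\big\|\le2\|y^*\|+3|q|.
\end{equation}

Define $\gamma_o:=\sqrt{6\beta}\,e_o$ and $\gamma_b:=e^{-\ell_b}\gamma_{b^-}+\sqrt{6\beta(1-e^{-2\ell_b})}\,e_b$. These vectors form a basis of $W$, and induction over the nodes gives
\begin{equation}\label{kernel}
(\gamma_c|\gamma_k)=6\beta e^{-D(c,k)}.
\end{equation}
This is the classical positive definite kernel on a tree; cf.\ \cite{Ha}. Let $K$ be the convex hull of the vectors $\gamma_c$, and let $\pi_c\in W^*$ be their coordinate functionals.

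Mollify the norm of $Y$ by an even smooth probability density supported in the ball of radius $\beta$, and subtract the value at zero. We obtain an even, convex, $1$-Lipschitz function $n\ge0$ of class $\mathcal C^\infty$ with $n(0)=0$ and $n(y)\ge\|y\|-\beta$. Define
\[
\Phi(y,w):=-\beta\sum_c\pi_c(w)\,n(y-y_c),\qquad
\ph_0(z):=\begin{cases}\Phi(y,w)&\text{if }z=y+w\in Y+K,\\ \infty&\text{otherwise.}\end{cases}
\]
A bounded projection onto $E$ extends $\Phi$ smoothly to $X$, so (T2) applies. Since $\Phi$ is linear in $w$, the set $\partial\ph_0(y+w)$ consists of all extensions to $X$ of the functionals $[\nabla_y\Phi(y,w),q]$ for which
\begin{equation}\label{wsub}
(q|\,\cdot)-\Phi(y,\cdot)\ \text{ attains its maximum over $K$ at }w.
\end{equation}

\medskip\noindent
{\bf Claim 1:} {\em There is a maximal monotone operator $T$ such that each point of $\gph\partial\ph_0$ is within $\dd$ of a point of $\gph T$.}\\[1ex]
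For $w\in K$, the function $\Phi(\cdot,w)$ is concave and $\beta$-Lipschitz. Replacing $\nabla_y\Phi$ by $-\nabla_y\Phi$ in the description of $\partial\ph_0$ gives a monotone operator by Lemma~\ref{saddle}. Let $T$ be a maximal monotone extension of it. By \eqref{dual}, the replacement changes a functional on $E$ by at most $4\beta=\dd$. It remains to extend this difference to $X$ with the same norm.

\medskip\noindent
{\bf Claim 2:} {\em Condition \eqref{wsub} holds for $q=w=\gamma_c$, for every node $c$ and every $y\in Y$. If $b$ is a child of $c$, then there is $q_b$ on the segment from $\gamma_c$ to $\gamma_b$ that satisfies \eqref{wsub} at $(y,w)=(y_b,\gamma_c)$ and}
\begin{equation}\label{tight}
(q_b|\gamma_b-\gamma_c)=\beta\,n(y_b-y_c).
\end{equation}
For any nodes $j,k$, we have $D(j,k)\ge\|y_j-y_k\|$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
\begin{equation}\label{lip}
|\Phi(y,\gamma_j)-\Phi(y,\gamma_k)|\le\beta\|y_j-y_k\|\le2\beta\big(1-e^{-D(j,k)}\big).
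\end{equation}
Together with $(\gamma_c|\gamma_c-\gamma_k)=6\beta(1-e^{-D(c,k)})$, this proves the first assertion.

By that assertion, the affine function $q\mapsto(q|\gamma_b-\gamma_c)-\Phi(y_b,\gamma_b)+\Phi(y_b,\gamma_c)$ is nonpositive at $\gamma_c$ and nonnegative at $\gamma_b$. Let $q_b$ be a zero on the segment between them. Then \eqref{tight} holds, and $(q_b|\,\cdot)-\Phi(y_b,\cdot)$ has the same value at $\gamma_c$ and $\gamma_b$. Given a node $k$, let $j\in\{b,c\}$ be the one nearer to $k$. The paths from both $b$ and $c$ to $k$ contain $j$. Hence \eqref{kernel} gives $(q_b|\gamma_k)=e^{-D(j,k)}(q_b|\gamma_j)$. Moreover, $(q_b|\gamma_j)\ge6\beta e^{-\ell_b}\ge2\beta$. By \eqref{lip},
\[
(q_b|\gamma_j-\gamma_k)\ge2\beta\big(1-e^{-D(j,k)}\big)\ge\Phi(y_b,\gamma_j)-\Phi(y_b,\gamma_k).
\]
So the common value at $\gamma_c$ and $\gamma_b$ is the maximum over $K$.

\medskip
Put $z_c:=y_c+\gamma_c$ for each node $c$. For $b\ne o$, put $z_b':=y_b+\gamma_{b^-}$ and $\theta_b:=\sqrt{\beta\ell_b}\ge\beta$. By \eqref{kernel}, we have $|\gamma_b-\gamma_{b^-}|\le4\theta_b$, and thus $\|\gamma_b-\gamma_{b^-}\|\le8\theta_b$.

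\medskip\noindent
{\bf Claim 3:} {\em There are $p_c\in\partial\ph_0(z_c)$ and $p_b'\in\partial\ph_0(z_b')$ of norm at most $1/40$ that extend $[0,\gamma_c]$ and $[-\beta\nabla n(y_b-y_{b^-}),q_b]$, respectively, and satisfy}
\[
\|p_b'-p_{b^-}\|\le56\theta_b,\qquad\|p_b-p_b'\|\le56\theta_b.
\]
By Claim~2 and $\nabla n(0)=0$, all extensions of these functionals are subgradients at the stated points. By \eqref{dual}, their norms on $E$ are at most $2\beta+3\sqrt{6\beta}\le1/80$. The two differences on $E$ have norm at most $2\beta+12\theta_b\le14\theta_b$. Start with a norm-preserving extension at the root, and apply Lemma~\ref{ext} with $R=1/40$ twice along each edge.

\medskip\noindent
{\bf Claim 4:} {\em Estimate \eqref{goal} holds.}\\[1ex]
Put $\ph(z):=\ph_0(z_o+z)-\la p_o,z\ra$. Then $\ph(0)=0$, $0\in\partial\ph(0)$, and $\ph\ge-3\beta-1/40$ on $\B_1$. So $\ph\in\F(X)$, and $\partial\ph$ is monotone up to $\dd$ by Claim~1. Since $\eta>\omega_X(\dd)$, the function $\ph$ is variationally convex up to $\eta$.

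Each pair $(z,p)$ from Claim~3 satisfies
\[
\|z-z_o\|\le1/32+4\sqrt{6\beta}<1/16,\qquad\|p-p_o\|\le1/20,\qquad\ph_0(z)\le0.
\]
Therefore $(z-z_o,p-p_o)\in\Gamma_{1/16}(\ph)$. Undoing the translation and the tilt, we find a proper convex function $\psi$ such that each of these pairs $(z,p)$ is within $\eta$ of some $(\tilde z,\tilde p)\in\gph\partial\psi$. Attach to the pair the number $A:=\psi(\tilde z)+\la\tilde p,z-\tilde z\ra$. For any two such pairs, the subgradient inequality for $\psi$ gives
\begin{equation}\label{A}
\begin{aligned}
A_2-A_1&\ge\la\tilde p_1,z_2-z_1\ra+\la\tilde p_2-\tilde p_1,z_2-\tilde z_2\ra\\
&\ge\la\tilde p_1,z_2-z_1\ra-\eta\|p_2-p_1\|-2\eta^2.
\end{aligned}
\end{equation}

Write $A_c$ and $A_b'$ for the numbers attached to $(z_c,p_c)$ and $(z_b',p_b')$. Let $b$ be a child of $c$. From \eqref{A}, \eqref{tight}, and Claim~3 we obtain
\begin{align*}
A_b'-A_c&\ge\la\tilde p_c,y_b-y_c\ra-56\eta\theta_b-2\eta^2,\\
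A_b-A_b'&\ge\beta\,n(y_b-y_c)-64\eta\theta_b-2\eta^2.
\end{align*}
Here $\beta\,n(y_b-y_c)\ge\theta_b^2-2\beta^2$, $120\eta\theta_b\le\frac12\theta_b^2+7200\eta^2$, and $\theta_b^2\ge\beta d_b/64$. Hence
\[
A_b-A_c\ge\la\tilde p_c,y_b-y_c\ra+\frac{\beta d_b}{128}-7206\eta^2\ge\la\tilde p_c,y_b-y_c\ra+\frac{\beta}{128}(d_b-\rho).
\]
Multiply by $\mu_b$ and sum over $b\ne o$. The terms containing $\tilde p_c$ cancel by the martingale property, and the left side telescopes. Thus
\[
\frac\beta{128}\sum_{b\ne o}\mu_b(d_b-\rho)\le\sum_{c\text{ leaf}}\mu_c(A_c-A_o).
\]
Finally, apply \eqref{A} directly from a leaf $c$ to the root:
\[
A_o-A_c\ge(\gamma_c|\gamma_o-\gamma_c)-\frac\eta{16}-\frac\eta{20}-2\eta^2\ge-6\beta-\eta\ge-7\eta.
\]
The weights $\mu_c$ of the leaves sum to one. This proves \eqref{goal} and the theorem.
\end{proof}

Every example in this section is a $\mathcal C^\infty$ function of finitely many linear coordinates plus the indicator of a closed convex set, and it is bounded below by $-C(1+\|\cdot\|)$ for some $C$. It is therefore weakly l.s.c., prox-bounded, and prox-regular. So the lower bounds persist under the assumptions on $\ph$ made in \cite[Theorem~4.6]{KKMP}. The prox-regularity constant is absolute in Theorem~\ref{thm:plane}; in Theorem~\ref{thm:tree} it may depend on the tree.

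\section{Characterizations of Banach Spaces via Stability}\label{geom}

We can now prove the main result. The last step of the proof of assertion {\bf(ii)} is the familiar passage from uniformly convex functions to uniformly convex norms; cf.\ \cite{BGHV,Ra}.

\begin{Theorem}\label{main}
Let $X$ be a Banach space with $\dim X\ge2$. Then $\omega_X(\dd)\ge c_0\dd^{2/3}$ for $0<\dd\le1$, and the following assertions hold:
\begin{itemize}
\item[\bf(i)] If $X$ is infinite-dimensional and Asplund, then
\[
c_1\Sigma_X(\dd)\le\omega_X(\dd)\le1060\,\Sigma_X(\dd)\quad\text{for }0<\dd\le1.
\]
\item[\bf(ii)] $\omega_X(\dd)=O(\dd^{2/3})$ as $\dd\downarrow0$ if and only if $X$ has an equivalent $2$-uniformly convex norm.
\item[\bf(iii)] $\omega_X(\dd)=o(\dd^{1/2})$ as $\dd\downarrow0$ if and only if $X$ has an equivalent uniformly convex norm.
\end{itemize}
\end{Theorem}
\begin{proof}
The first bound and {\bf(i)} are contained in Theorems~\ref{thm:upper}, \ref{thm:plane}, and \ref{thm:tree}.

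Suppose that $X$ has an equivalent $q$-uniformly convex norm. Then $X$ is reflexive, hence Asplund. Since $d-\rho\le\rho^{1-q}d^q$ for $d\ge0$, (T4) gives $V_X(\rho)=O(\rho^{1-q})$. Taking $\rho=\dd^{1/(2q-1)}$ in \eqref{VS} and using Theorem~\ref{thm:upper}, we get
\begin{equation}\label{power}
\omega_X(\dd)=O\big(\dd^{q/(2q-1)}\big).
\end{equation}
Together with (T4), this proves the ``if'' parts of {\bf(ii)} and {\bf(iii)}.

If $X$ has no equivalent uniformly convex norm, then it is infinite-dimensional, and (T4) gives $\theta>0$ with $V_X(\rho)=\infty$ for $\rho<\theta$. Theorem~\ref{thm:tree} then yields $\omega_X(\dd)\ge c_1\sqrt{\theta\dd}$. This completes {\bf(iii)}.

Suppose now that $\omega_X(\dd)=O(\dd^{2/3})$. We may assume that $X$ is infinite-dimensional. By Theorem~\ref{thm:tree}, there is $C\ge1$ such that, for each small $\dd$, some $\rho$ satisfies $\dd V_X(\rho)\le C\dd^{2/3}$ and $\sqrt{\dd\rho}\le C\dd^{2/3}$. Hence $\rho V_X(\rho)\le M:=C^3$ along a sequence $\rho\downarrow0$.

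For these $\rho$, the convex functions $v_\rho:=\rho u_\rho$ from Lemma~\ref{bellman} take values in $[-M,0]$. Fix $x$ and $d\ne0$ with $x\pm d\in\B_1$, and let $N:=\lfloor\|d\|/(4\rho)\rfloor$, which is positive for small $\rho$. By \eqref{gain}, each second difference of $v_\rho$ with step $d/N$ is at least $4\rho^2$. Summing these differences at the points $x+id/N$, $|i|<N$, with weights $N-|i|$ gives
\[
v_\rho(x+d)+v_\rho(x-d)-2v_\rho(x)\ge4\rho^2N^2\to\|d\|^2/4.
\]
Let $v$ be the pointwise limit of this sequence of functions along a free ultrafilter. Then $v\colon\B_1\to[-M,0]$ is convex, and its second differences with step $d$ are at least $\|d\|^2/4$.

The function $w(x):=v(x)+v(-x)-2v(0)$ is even and convex, with $\|x\|^2/4\le w(x)\le2M\|x\|$ on $\B_1$. It is $4M$-Lipschitz on $\B_{1/2}$. Hence $S:=\{x\in\B_1\mid w(x)\le1/64\}\subset\B_{1/4}$ is the unit ball of an equivalent norm $\|\cdot\|_S$. For $x,y\in S$ with midpoint $m$, we have $w(m)\le1/64-\|x-y\|^2/16$. Put $\tau:=\|x-y\|^2/(16M)\le1$. Then $w((1+\tau)m)\le w(m)+M\tau\le1/64$, and so
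\[
\|m\|_S\le\frac1{1+\tau}\le1-\frac{\|x-y\|^2}{32M}.
\]
Thus $\|\cdot\|_S$ is $2$-uniformly convex, which completes {\bf(ii)}.
\end{proof}

\begin{Corollary}
As $\dd\downarrow0$, the modulus $\omega_X(\dd)$ has the following exact order, with constants depending on $X$:
\begin{itemize}
\item[\bf(i)] $\dd^{2/3}$ if $\dim X\ge2$ and $X$ is finite-dimensional, Hilbert, or $L^p(\mu)$ with $1<p\le2$;
\item[\bf(ii)] $\dd^{p/(2p-1)}$ if $X=L^p(\mu)$ is infinite-dimensional and $2\le p<\infty$;
\item[\bf(iii)] $\dd^{1/2}$ if $X$ is Asplund and has no equivalent uniformly convex norm.
\end{itemize}
\end{Corollary}
\begin{proof}
The space $L^p(\mu)$, $1<p<\infty$, is $\max\{2,p\}$-uniformly convex. So {\bf(i)} and the upper bound in {\bf(ii)} follow from Theorem~\ref{main} and \eqref{power}. For the lower bound in {\bf(ii)}, let $\rho\le1/2$ and $N:=\lfloor(2\rho)^{-p}\rfloor$. Take disjointly supported unit vectors $e_1,\dots,e_N$. The dyadic tree that starts at $0$ and has steps $\pm N^{-1/p}e_i$ gives
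\[
V_X(\rho)\ge N(N^{-1/p}-\rho)\ge N\rho\ge2^{-p-1}\rho^{1-p}.
\]
According as $\rho$ is below or above $\dd^{1/(2p-1)}$, the first or the second term defining $\Sigma_X(\dd)$ is at least a fixed multiple of $\dd^{p/(2p-1)}$. Now apply Theorem~\ref{thm:tree}. Assertion {\bf(iii)} follows from Theorem~\ref{thm:upper}, \eqref{trivial}, and the bound $\omega_X(\dd)\ge c_1\sqrt{\theta\dd}$ obtained above.
\end{proof}

\section{Approximate Monotonicity and Moreau Envelopes}\label{moreau}

We finally turn to the implication in \cite[Theorem~4.6]{KKMP} from local monotonicity to local convexity of the {\em Moreau envelope}, normalized here as
\[
e_1\ph(x):=\inf_{w\in X}\big\{\ph(w)+\tfrac12\|w-x\|^2\big\}.
\]
Both properties are inequalities, so we allow additive errors. The hypothesis becomes
\begin{equation}\label{additive}
\la x^*-z^*,x-z\ra\ge-\ve\quad\text{for all }(x,x^*),(z,z^*)\in\Gamma_1(\ph).
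\end{equation}
In every Asplund space, it implies variational convexity up to $10\sqrt\ve$, by Theorem~\ref{thm:upper} with $\dd=0$ and $\rho=2$. We measure the nonconvexity of the envelope by
\[
\gap\ph:=\sup\Big\{e_1\ph\Big(\sum_it_ix_i\Big)-\sum_it_i\,e_1\ph(x_i)\Big\},
\]
where the supremum is over all finite convex combinations of points of $\B_{1/16}$. This is twice the uniform distance on that ball from $e_1\ph$ to the convex functions. Logarithmic losses are known for approximately convex functions \cite{CP,DHR}. The next result shows that such a loss occurs even under the subgradient condition \eqref{additive}.

\begin{Theorem}\label{thm:env}
Let $0<\ve\le1/10$. Consider the weakly sequentially l.s.c.\ functions $\ph\in\F(X)$ that satisfy \eqref{additive} and $\ph\ge-1/10$ on $X$.
\begin{itemize}
\item[\bf(i)] If $X$ is reflexive with a G\^ateaux smooth norm, then each such function satisfies
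\[
\gap\ph\le\frac\ve2\Big(1+\log\frac2\ve\Big).
\]
If in addition $\dim X=N<\infty$, then also $\gap\ph\le\ve\log(N+1)$.
\item[\bf(ii)] In every infinite-dimensional Banach space, there is such a function that is prox-regular and satisfies
\[
\gap\ph\ge\frac\ve4\log\frac1{1024\ve}.
\]
\end{itemize}
\end{Theorem}
\begin{proof}
We start with {\bf(i)}. For $z\in\B_{1/16}$, the infimum defining $e_1\ph(z)$ is attained at some $w(z)$. Comparison with the origin gives $\|w(z)-z\|<1/2$ and $\ph(w(z))<1$. Let $J$ be the duality mapping, that is, the G\^ateaux derivative of $\frac12\|\cdot\|^2$, and put $p(z):=J(z-w(z))$. By (T2), we have $(w(z),p(z))\in\Gamma_1(\ph)$. So \eqref{additive} and the monotonicity of $J$ give
\begin{equation}\label{pmon}
\la p(z)-p(z'),z-z'\ra\ge-\ve\quad\text{for all }z,z'\in\B_{1/16}.
\end{equation}
The function $\ph(w(z))+\frac12\|\cdot-w(z)\|^2$ majorizes $e_1\ph$ and agrees with it at $z$. Hence $e_1\ph$ is $1$-Lipschitz on $\B_{1/16}$. For the same reason, its derivative along a segment with direction $v$ equals $\la p(z),v\ra$ at almost every point $z$ of the segment.

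Let $x=\sum t_ix_i$ be a convex combination in $\B_{1/16}$. Put $v_i:=x_i-x$, $p_i:=p(x+sv_i)$, and $F(s):=\sum t_i\,e_1\ph(x+sv_i)$ for $s\in[0,1]$. Since $\sum t_iv_i=0$, estimate \eqref{pmon} shows that, for almost all $s$,
\[
F'(s)=\sum_it_i\la p_i,v_i\ra=\frac12\sum_{i,j}t_it_j\la p_i-p_j,v_i-v_j\ra\ge-\frac\ve{2s}.
\]
As $|F'|\le1$, we get $F(0)-F(1)\le\int_0^1\min\{1,\ve/(2s)\}\,ds$, which is the first bound.

Next let $g$ be the restriction of $e_1\ph$ to a segment in $\B_{1/16}$, parametrized affinely by $[0,1]$. By \eqref{pmon},
\[
g(t)-(1-t)g(0)-tg(1)=\int_0^t\!\!\int_t^1\big(g'(r)-g'(s)\big)\,ds\,dr\le\int_0^t\!\!\int_t^1\frac{\ve\,ds\,dr}{s-r}.
\]
The last integral equals $-\ve[t\log t+(1-t)\log(1-t)]$. By induction on the number of points, the expression defining $\gap\ph$ is at most $-\ve\sum t_i\log t_i$. In dimension $N$, the convex hull of a function is determined by combinations of $N+1$ points, by Carath\'eodory's theorem. This gives the second bound.

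To prove {\bf(ii)}, use (T3) to choose an $N$-dimensional subspace with Euclidean norm $|\cdot|$ and orthonormal basis $b_1,\dots,b_N$. Let $C$ consist of its points with nonnegative coordinates and $|x|\le1$. Put
\[
g(x):=-\frac\ve4\log\Big(1+\frac{|x|^2}\ve\Big),
\]
and let $\ph:=g$ on $C$ and $\ph:=\infty$ elsewhere. This function is weakly l.s.c.\ and prox-regular, it is bounded below by $-1/10$, and it belongs to $\F(X)$. Since $\nabla g(x)=-\ve x/(2\ve+2|x|^2)$, all $x,z\in C$ satisfy
\[
(\nabla g(x)|x)\ge-\ve/2,\qquad(\nabla g(x)|z)\le0.
\]
So \eqref{additive} follows from (T2) and the monotonicity of $N_C$.

The points $x_i:=b_i/32$ lie in $\B_{1/16}$, and $e_1\ph(x_i)\le\ph(x_i)=-\frac\ve4\log\big(1+\frac1{1024\ve}\big)$. On the other hand, $\ph\ge-\frac14\|\cdot\|^2$ implies $e_1\ph\ge-\frac12\|\cdot\|^2$. The average of the points $x_i$ has norm at most $1/(16\sqrt N)$. Therefore
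\[
\gap\ph\ge\frac\ve4\log\Big(1+\frac1{1024\ve}\Big)-\frac1{512N},
\]
and it remains to take $N$ large.
\end{proof}

\end{document}
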